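# Vertex Hunting from Hard Labels, with Applications to Networks without Pure Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised vertex hunting estimates a simplex from noisy points, some of which come with exact membership vectors. Real labels are coarser: they name a dominant community, or place the membership vector in a region. Jiang and Ke (2025) left open how to use such labels. We characterize when region labels identify the simplex, give estimators based on linear programming, and determine the minimax rates for random and for adaptively chosen labels. In the degree-corrected mixed membership model, we show that dominant-community labels determine all parameters up to one scalar, and that a single zero in the membership matrix determines this scalar. At average degree $d$, the minimax error for the memberships from $N$ random labels is $\sqrt{\log n/d}+1/N$. With chosen labels, $O(\log d)$ of them suffice to reach the first term. No pure node is needed.

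## 1 Introduction

Vertex hunting is the step of mixed membership estimation that locates a simplex around a point cloud. Without labels, the simplex is identified through zeros in the membership vectors. Optimality theory for networks assumes a pure node in each of the $K$ communities, which amounts to $K(K-1)$ zeros (Jin, Ke and Luo, 2024; Ke and Wang, 2022; Jiang and Fan, 2024). The weaker sufficiently scattered condition still needs points on every facet (Huang, Fu and Sidiropoulos, 2016). More generally, an infinitesimally rigid nonnegative factorization has at least $K^2-K+1$ zeros (Krone and Kubjas, 2021).

Jiang and Ke (2025) replaced these conditions by labels. In their model, taken here in dimension $K-1$, we observe
$$x_i=r_i+\epsilon_i,\qquad r_i=\sum_{k=1}^K w_i(k)v_k,\qquad w_i=\frac{b\circ\pi_i}{b'\pi_i},\qquad 1\le i\le n. \tag{1}$$
The vertices $v_k\in\mathbb R^{K-1}$ and the positive unit vector $b$ are unknown, and $\pi_i$ lies in the probability simplex $\mathbb S$. Given the exact value of $\pi_i$ for $N$ points, their estimator has error $O(\sigma\log n/\sqrt N)$ at noise level $\sigma$, for fixed $K$.

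Exact membership vectors are rarely available. One can usually say that an author works mainly in one field, but cannot give the percentages. Jiang and Ke close by asking how to use the knowledge that $\pi_i$ lies in a region, such as $\pi_i(1)\ge\pi_i(2)$. Two difficulties arise. Comparisons do not change when every $\pi_i$ is shrunk toward the center, so identification is in doubt. Also, noise carries points across the boundaries between regions, so the best classifier of the labels generally has its boundaries in the wrong place.

We answer their question, with the following contributions.

- *Identification.* We give an exact linear-algebraic criterion for region labels to determine the vertices and $b$ (Theorem 2.1).
- *Theory.* For an unknown centered noise distribution and a Lipschitz membership density, the minimax rates are
$$\frac1N+\sqrt{\frac\sigma N}+\sigma^2\ \text{ (random labels)},\qquad e^{-\Theta(N)}+\frac{\sigma}{\sqrt N}+\frac1n+\sqrt{\frac\sigma n}+\sigma^2\ \text{ (chosen labels)}$$
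(Theorems 3.2 and 3.3). Over a wide range of $N$, chosen region labels therefore give the rate $\sigma/\sqrt N$ of exact membership vectors.
- *Application.* In a network, ordinary class labels reduce all possible simplices to one nested chain, and one zero selects the true member (Theorem 4.1). This leads to a minimax optimal estimator of all memberships (Theorem 4.2).

Several of our tools are classical. The eigenvector step is a form of the direct linear transformation (Hartley and Zisserman, 2004) and parallels the eigenvector step of Jiang and Ke. We fit hyperplanes by linear programming with the perceptron criterion (see Bennett and Mangasarian, 1992). Labels are chosen by disagreement (Cohn, Atlas and Ladner, 1994; Hanneke, 2014), and then by localized importance sampling (Balcan, Broder and Zhang, 2007; Beygelzimer, Dasgupta and Langford, 2009).

The closest rate result is that of Ramdas, Póczos, Singh and Wasserman (2014). They found the orders $\sqrt{\sigma/N}$ and $\sigma/\sqrt N$ for a one-dimensional threshold when queries are perturbed by known uniform noise. In (1) both the design and the noise distribution are unknown, which creates the floor $\sigma^2$.

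**Notations.** We fix $K\ge3$ and let $1\le N\le n$. Write $\tilde x=(1,x')'$. Let $V$ have rows $v_k'$, and put $B=\mathrm{diag}(b)[\mathbf 1,V]$, assumed invertible. Then $\tilde r_i=B'\pi_i/b'\pi_i$, and any positive multiple of $B$ determines $(V,b)$. Constants $c,C>0$ may change from line to line. They depend only on $K$, the labeling scheme, the constant $C_0$ in our assumptions, and a fixed failure probability $\alpha\in(0,1)$.

## 2 Method for Vertex Hunting with Region Labels

A *labeling scheme* divides $\mathbb S$ into finitely many, and at least two, full-dimensional convex polytopes that meet face to face. The label of point $i$ is the region containing $\pi_i$, with ties broken in a fixed order.

A *wall* is a common facet of two regions $R_+$ and $R_-$. It has a normal $q\in\mathbb R^K$ with $R_\pm\subset\{\pi:\pm q'\pi\ge0\}$, and we use $q$ to name the wall. Set $y_{iq}=\pm1$ if the label is $R_\pm$, and $y_{iq}=0$ otherwise. Then
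$$y_{iq}\,a_q'\tilde r_i\ge0,\qquad\text{where } a_q=B^{-1}q/\|B^{-1}q\|_\infty. \tag{2}$$

Let $\mathcal W$ be a given family of walls, and let $J$ be the orthogonal projection onto the span of their normals. We call $\mathcal W$ *connected* if it cannot be split into two nonempty parts whose spans meet only at $0$. There are two main examples.

- *Hard labels* report $\arg\max_k\pi_i(k)$. The normals $e_k-e_l$ are connected and span $\mathbf 1^\perp$. The $K$ walls along a cycle through all communities already have both properties. Full rankings of the entries of $\pi_i$ give the same normals.
- *Hard labels with a mixed category* report "mixed" when $\max_k\pi_i(k)<p_0$, for a known $p_0\in(1/K,1/2)$. This adds the normals $e_k-p_0\mathbf 1$. The family is connected and spans $\mathbb R^K$.

### 2.1 The oracle case

Suppose that the $\pi_i$ are i.i.d. and that we know the joint law of $r_i$ and its label. Let $H_q=\{r:a_q'\tilde r=0\}$. We call the wall $q$ *populated* if there is a ball inside the simplex, centered on $H_q$, on which $y_{iq}\ne0$ and the law of $r_i$ dominates a positive multiple of Lebesgue measure. For hard labels, every wall is populated as soon as $\pi_i$ has a density bounded below near the center of $\mathbb S$. Define
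$$G=\lambda B^{-1}J,\qquad \lambda=1/\|B^{-1}J\|_F.$$

**Theorem 2.1 (Identification).**

(a) If $\mathcal W$ is connected and its walls are populated, the law of $(r_i,\text{label})$ determines $G$. If $\mathcal W$ also spans $\mathbb R^K$, the law determines $(V,b)$.

(b) Suppose that the family of all walls is disconnected or does not span $\mathbb R^K$. Then $(V,b)$ is not identified in any model where the support of $\pi_i$ lies in the interior of $\mathbb S$.

*Proof.* (a) An affine function that is nonnegative on one half of a ball and nonpositive on the other half vanishes on the dividing hyperplane. So $a_q$ is the only vector of unit $\ell^\infty$-norm that satisfies (2) almost surely.

Next, connectedness gives the implication
$$T=TJ\ \text{ and }\ Tq\in\mathbb Rq\ \text{ for all }q\in\mathcal W\quad\Longrightarrow\quad T\in\mathbb RJ. \tag{3}$$
Indeed, eigenspaces for different eigenvalues are independent, so two different eigenvalues on $\mathcal W$ would split it.

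Apply (3) to $T=B\Gamma$. The solutions of $\Gamma=\Gamma J$ and $\Gamma q\in\mathbb Ra_q$ for $q\in\mathcal W$ are then exactly the multiples of $G$. The sign is fixed by $a_q'Gq>0$. When $J=I$, the matrix $G^{-1}$ is a positive multiple of $B$.

(b) There is a nonscalar matrix $D$ having every normal as an eigenvector. If the normals do not span, take the projection onto their orthogonal complement. Otherwise take the projection onto the span of one part along the span of the other.

Let $T=I+sD$. Replace $\pi_i$ by $T'\pi_i$ and $B$ by $T^{-1}B$, each renormalized. For small $s\neq0$ this is a valid model with different $(V,b)$. It has the same $r_i$ and the same signs of all $q'\pi_i$, and hence the same labels. ∎

For hard labels, Theorem 2.1 leaves one unknown vector $\ell\in\mathbb R^K$ in the identity $\lambda B^{-1}=G+\ell\mathbf 1'$. Nonnegativity of the memberships is a *linear* constraint on $\ell$. The nonconvex search for a smallest enclosing simplex can therefore be replaced by a linear program.

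### 2.2 The real case

We consider two designs. With *random labels*, points $1,\dots,N$ are labeled. With *chosen labels*, the procedure sees all unlabeled data and then requests at most $N$ labels, one at a time.

We give four rules for estimating $a_q$. Each optimizes over $\{a:\|a\|_\infty=1\}$, so each optimization consists of $2K$ linear programs. The first two rules take input vectors $\hat z_i$, which equal $\tilde x_i$ until Section 4.

**Margin rule** (random labels). Maximize $\min\{y_{iq}a'\hat z_i:\ i\le N,\ y_{iq}\ne0\}$.

**Selective rule** (chosen labels, with tolerance $\delta$ and horizon $M$). For each wall, keep the set of $a$ satisfying $y_{jq}a'\hat z_j\ge-\sqrt K\delta$ for all labels seen so far. Visit $i=1,\dots,M$. Skip $i$ if, for every wall, either all $a$ in its set have $a'\hat z_i>\sqrt K\delta$ or all have $a'\hat z_i<-\sqrt K\delta$. Otherwise request the label. At the end, return any element of each set.

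**Perceptron rule** (random labels). Minimize $\sum_{i\le N}(-y_{iq}a'\tilde x_i)_+$.

**Two-stage rule** (chosen labels). Let $c_1,c_2$ be small constants. Run the selective rule with $\delta=0$ and $M=\lfloor\min(n/2,\,e^{c_1N},\,c_1/\sigma)\rfloor$ to obtain pilots $\check a_q$. Put $h=1/M$. Label each $i>n/2$ independently with probability $p(x_i)$, where
$$p(x)=\min\Big\{1,\ \frac{c_2N}{n}\Big(1+\sum_{q\in\mathcal W}\frac{h}{(h+|\check a_q'\tilde x|)^2}\Big)\Big\}.$$
Minimize the sum of $(-y_{iq}a'\tilde x_i)_+/p(x_i)$ over these newly labeled points.

Both rules for chosen labels stop requesting once the budget is spent.

> **Algorithm 1 (Vertex hunting with region labels).**
>
> 1. Obtain $\hat a_q$, $q\in\mathcal W$, from one of the rules.
> 2. Let $\widehat G$ minimize $\sum_q\mathrm{dist}(\Gamma q,\mathbb R\hat a_q)^2$ over $\Gamma=\Gamma J$ with $\|\Gamma\|_F=1$. This is a smallest-eigenvector problem. Choose the sign so that $\sum_q\hat a_q'\widehat Gq\ge0$.
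> 3. If $\mathcal W$ spans $\mathbb R^K$, read $(\widehat V,\hat b)$ from $\widehat G^{-1}$.
> 4. If $\mathcal W$ spans $\mathbf 1^\perp$, let $\hat g$ be the unit null vector of $\widehat G'$ with positive first entry. Let $\hat\ell$ minimize $\ell'\hat g$ subject to $(\widehat G+\ell\mathbf 1')'\tilde x_i\ge0$ for all $i\le n$. Read $(\widehat V,\hat b)$ from $(\widehat G+\hat\ell\mathbf 1')^{-1}$.

Throughout, final estimates are truncated to the bounded range allowed by the assumptions. If a step is undefined, we return any value in that range. Each error bound below is thus trivial unless its right-hand side is small.

## 3 Theoretical Results

Let $\tau_q(r)$ be the signed distance from $r$ to $H_q$, positive on the side of $R_+$. Fix $\beta\in[0,1]$.

**Assumption 3.1.** $\|B\|\le C_0$, $\|B^{-1}\|\le C_0$, and $\min_kb_k\ge1/C_0$.

**Assumption 3.2.** The $r_i$ are i.i.d. and $\mathcal W$ is connected. For each $q\in\mathcal W$:

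- (a) The wall is populated, with a ball of radius $1/C_0$ and density at least $1/C_0$.
- (b) $\tau_q(r_i)$ has a density bounded by $C_0$.
- (c) The vector measure $\mathbb E[\,|y_{iq}|\,\tilde r_i;\ \tau_q(r_i)\in dt\,]$ has a density $F_q$ with $\|F_q(t)-F_q(0)\|\le C_0|t|^\beta$.

**Assumption 3.3.** The $\epsilon_i$ are i.i.d. and independent of the $r_i$. They satisfy $\mathbb E\epsilon_i=0$ and $\mathbb E\|\epsilon_i\|^5\le\sigma^5$, where $0<\sigma\le1$.

Assumption 3.2 asks for no points near the vertices or the boundary. Up to the value of $C_0$, item (c) follows from (b) when $\beta=0$. It holds with $\beta=1$ when $\pi_i$ has a Lipschitz density on $\mathbb S$.

Our first bound allows arbitrary bounded noise.

**Theorem 3.1 (Bounded noise).** Suppose Assumptions 3.1 and 3.2(a,b) hold, and $\max_i\|\epsilon_i\|\le\delta$. For the margin rule, let $\varepsilon=\delta+1/N$. For the selective rule with $M=\lfloor\min(n,e^{cN},1/\delta)\rfloor$, let $\varepsilon=\delta+1/n+e^{-cN}$. With probability at least $1-\alpha$, we have $\|\widehat G-G\|\le C\varepsilon$.

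On this event, $\|\widehat V-V\|+\|\hat b-b\|\le C\varepsilon$ in each of the following cases:

- (i) $\mathcal W$ spans $\mathbb R^K$.
- (ii) $\mathcal W$ spans $\mathbf 1^\perp$, and the convex hull of those $\pi_i$ that have a zero entry contains the ball in $\mathbb S$ of radius $1/C_0$ about $\mathbf 1/K$.

Case (ii) covers hard labels and rankings. It can hold with only $K$ zeros, at unknown positions. Successive projection needs $K$ pure points for the same $O(\delta)$ guarantee (Gillis and Vavasis, 2014).

Under stochastic noise, the error falls below the noise level.

**Theorem 3.2 (Upper bounds).** Suppose Assumptions 3.1–3.3 hold. With probability at least $1-\alpha$, the perceptron rule gives
$$\|\widehat G-G\|\le C\Big(\frac1N+\sqrt{\frac\sigma N}+\sigma^{1+\beta}\Big), \tag{4}$$
and the two-stage rule gives
$$\|\widehat G-G\|\le C\Big(e^{-cN}+\frac\sigma{\sqrt N}+\frac1n+\sqrt{\frac\sigma n}+\sigma^{1+\beta}\Big). \tag{5}$$
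If $\mathcal W$ spans $\mathbb R^K$, the same bounds hold for $\|\widehat V-V\|+\|\hat b-b\|$.

**Theorem 3.3 (Lower bounds).** Fix a scheme and a connected family $\mathcal W$, and let $C_0$ be large enough. For every procedure there is a model satisfying Assumptions 3.1–3.3 in which $\|\widehat V-V\|\ge c\,\varepsilon$ with probability at least $1/4$. For random labels, $\varepsilon$ is the bracket in (4). For chosen labels, it is the bracket in (5) with $e^{-cN}$ replaced by $2^{-N}$.

**Comparison with exact labels.** The bound (5) is of order $\sigma/\sqrt N$ whenever $C\log(1/\sigma)\le N\le\min(n\sigma,\sigma^{-2\beta})$. This is the order attained by the ideal regression estimator of Jiang and Ke, which is given $N$ exact membership vectors and the true $b$.

**The floor.** The term $\sigma^{1+\beta}$ does not vanish with more data. We construct two models whose vertices differ by this amount and whose labeled observations have identical distributions.

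**Remark 1.** The perceptron rule uses neither $\sigma$ nor $\beta$. Its first-order bias is proportional to the mean of the noise, which is zero. The Bayes classifier follows the median of the noise instead, and can be displaced by order $\sigma$.

## 4 Applications to Networks and Text

### 4.1 Mixed membership estimation from class labels

In the degree-corrected mixed membership (DCMM) model, the adjacency matrix $A$ has zero diagonal and independent Bernoulli entries above it, with means
$$\Omega_{ij}=\theta_i\theta_j\,\pi_i'P\pi_j.$$
Here $\theta_i>0$, and $P$ is symmetric, nonnegative and nonsingular, with unit diagonal. We observe hard labels, and we assume that $\mathcal W$ is connected and spans $\mathbf 1^\perp$.

An eigendecomposition gives $\Omega_{ij}=z_i'\Lambda z_j$ with $z_i\in\mathbb R^K$. For an unknown invertible matrix, again denoted $B$, we have $z_i=\theta_iB'\pi_i$ and $P=B\Lambda B'$. Call an invertible $\widetilde B$ *compatible* if both of the following hold:

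- $\widetilde B\Lambda\widetilde B'$ is nonnegative with unit diagonal.
- Almost surely, $(\widetilde B')^{-1}z_i$ is nonnegative and has the same hard label as $\pi_i$.

Compatible matrices describe all DCMM models that produce the same edge probabilities and the same labels.

As in Theorem 2.1, populated walls reveal $G=\lambda B^{-1}J$. Let $g$ be the null vector of $G'$ with $g'\Lambda g=1$ and $g'\Lambda z_1>0$. With $G^+$ the pseudoinverse, define
$$U=G^+(I-\Lambda gg'),\qquad m_k(t)=\sqrt{t-(U\Lambda U')_{kk}},\qquad B(t)=t^{-1/2}\big(U+m(t)g'\big), \tag{6}$$
for $t>\max\{0,\max_k(U\Lambda U')_{kk}\}$. Let $\mathcal K(t)$ be the cone generated by the rows of $B(t)$.

**Theorem 4.1 (One zero suffices).** Suppose the walls in $\mathcal W$ are populated.

(a) The compatible matrices are exactly the $B(t)$ with $t$ in an interval $\mathcal I$. The truth is $B=B(t^*)$, where $t^*=\lambda^{-2}$.

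(b) If $t_1<t_2$, then $\mathcal K(t_2)\setminus\{0\}$ lies in the interior of $\mathcal K(t_1)$.

(c) We have $t^*=\max\mathcal I$ if and only if the support of $\pi_i$ contains a vector with a zero entry. In particular, the model is identifiable among DCMM models with this property.

*Proof.* Let $\widetilde B$ be compatible and put $\widetilde P=\widetilde B\Lambda\widetilde B'$. The proof of Theorem 2.1(a) gives $G=\tilde\lambda\widetilde B^{-1}J$ with $\tilde\lambda>0$. So $\widetilde B'\mathbf 1$ spans the null space of $G'$. Since $\widetilde P\mathbf 1$ is a positive vector,
$$\mathbf 1'\widetilde B\Lambda z_1=\mathbf 1'\widetilde P(\widetilde B')^{-1}z_1>0.$$
Thus $g$ is well defined and equals $\widetilde B'\mathbf 1/(\mathbf 1'\widetilde P\mathbf 1)^{1/2}$.

By construction, $UG=J$, $U\Lambda g=0$ and $\mathbf 1'U=0$. Hence $(\widetilde B/\tilde\lambda-U)G=0$, and so $\widetilde B/\tilde\lambda=U+mg'$ for some vector $m$. Multiplying by $\Lambda g$ gives
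$$m=\frac{\widetilde P\mathbf 1}{\tilde\lambda(\mathbf 1'\widetilde P\mathbf 1)^{1/2}}>0. \tag{7}$$
Also $\tilde\lambda^{-2}\widetilde P=U\Lambda U'+mm'$. The unit diagonal forces $m=m(\tilde\lambda^{-2})$. Therefore $\widetilde B=B(\tilde\lambda^{-2})$.

Conversely, take any $t$ allowed in (6). Then $B(t)G=t^{-1/2}J$ and $B(t)\Lambda g=t^{-1/2}m(t)\notin\mathbf 1^\perp$, so $B(t)$ is invertible. The vector $J(B(t)')^{-1}z_i=t^{1/2}G'z_i$ is a positive multiple of $J\pi_i$, so labels are preserved. The matrix $tB(t)\Lambda B(t)'=U\Lambda U'+m(t)m(t)'$ has diagonal $t$, and its entries increase with $t$. Its nonnegativity is therefore a lower bound on $t$.

The rows of $U+m(t)g'$ sum to a positive multiple of $g$, so $g$ is interior to $\mathcal K(t)$. Increasing $t$ adds a positive multiple of $g$ to each row. This proves (b). The requirement $z_i\in\mathcal K(t)$ is then an upper bound on $t$, which proves (a).

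If the support of $\pi_i$ touches the boundary of $\mathbb S$, then (b) excludes every $t>t^*$. If it does not, compactness shows that all slightly larger $t$ are compatible. This proves (c). ∎

The zero may belong to any node and any community, and its position need not be known. The theorem suggests shrinking the cone until it touches the data.

> **Algorithm 2 (Mixed membership estimation from hard labels).**
>
> 1. Let the diagonal matrix $\widehat\Lambda$ hold the $K$ eigenvalues of $A$ of largest magnitude, and let $\widehat\Xi$ hold their eigenvectors. Set $\hat z_i=\sqrt n\,\widehat\Xi'e_i$.
> 2. Compute $\widehat G$ by Steps 1–2 of Algorithm 1. For random labels use the margin rule. For chosen labels use the selective rule as in Theorem 3.1, with $\delta=C\sqrt{\log n/d}$.
> 3. Form $\widehat B(t)$ from $(\widehat G,\widehat\Lambda,\hat z_1)$ by (6). Find by bisection the largest $\hat t$ such that $(\widehat B(\hat t)')^{-1}\hat z_i\ge0$ for all $i$.
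> 4. Output $\hat\pi_i\propto(\widehat B(\hat t)')^{-1}\hat z_i$ and $\widehat P=\widehat B(\hat t)\widehat\Lambda\widehat B(\hat t)'$.

**Assumption 4.1.** The points $(\pi_i(2),\dots,\pi_i(K))'$ satisfy Assumption 3.2(a,b), and $\|P\|,\|P^{-1}\|\le C_0$. The $\theta_i$, which may depend on the memberships, satisfy $1/C_0\le\theta_i\sqrt{n/d}\le C_0$.

**Theorem 4.2 (Minimax rate).** Let $n\ge C$ and $C\log n\le d\le n/2$. Write $\zeta=\min_{i,k}\pi_i(k)$.

(a) Under Assumption 4.1, with probability at least $1-\alpha$,
$$\max_i\|\hat\pi_i-\pi_i\|_1+\|\widehat P-P\|\le C\Big(\sqrt{\frac{\log n}{d}}+\zeta+\varepsilon_N\Big),$$
where $\varepsilon_N=1/N$ for random labels and $\varepsilon_N=e^{-cN}$ for chosen labels.

(b) Let $C_0$ be large enough. For every procedure there is a model satisfying Assumption 4.1, in which each $\pi_i$ has a zero with probability $1/2$, such that with probability at least $1/4$,
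$$\max_i\|\hat\pi_i-\pi_i\|_1\ge c\Big(\sqrt{\frac{\log n}{d}}+\varepsilon'_N\Big).$$
Here $\varepsilon'_N=1/N$ for random labels and $\varepsilon'_N=K^{-N}$ for chosen labels.

Suppose that just one of the $nK$ membership entries is $O(\sqrt{\log n/d})$. The number of labels needed to reach the optimal accuracy is then of exact order $\sqrt{d/\log n}$ if they are random, and $\log(d/\log n)$ if they are chosen. For polylogarithmic degrees, $O(\log\log n)$ chosen labels suffice. By Theorem 4.1(c), the requirement of a small entry cannot be dropped.

### 4.2 Topic modeling from seed words

Jiang and Ke show that normalized word embeddings follow model (1), with $\pi_i$ the topic loading vector of word $i$. A hard label is then a seed word that is more frequent in one topic than in the others. When the loadings satisfy its assumptions, Theorem 3.1(ii) recovers the simplex from such seeds up to the embedding error $\delta$ and the label term. Anchor words are replaced by as few as $K$ unidentified words, each absent from one topic.

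## Appendix A. Preliminaries

In the upper bounds we may assume that the claimed rate is below a small constant. In particular $N$ is large, and $\sigma$ and $\delta$ are small. Each proof excludes a bounded number of events, and "with high probability" means that the constants can be chosen to make the failure probability any fixed fraction of $\alpha$.

**Lemma A.1.** If $\max_q\|\hat a_q-a_q\|\le\varepsilon$, then $\|\widehat G-G\|\le C\varepsilon$. If $J=I$, then also $\|\widehat V-V\|+\|\hat b-b\|\le C\varepsilon$.

*Proof.* For $\|\Gamma\|_F=1$, replacing $\hat a_q$ by $a_q$ changes each distance in Step 2 by at most $C\varepsilon$. Comparing $\widehat G$ with the candidate $G$ gives $\mathrm{dist}(\widehat Gq,\mathbb Ra_q)\le C\varepsilon$. Hence $\mathrm{dist}(B\widehat Gq,\mathbb Rq)\le C\varepsilon$.

On the space $\{T:T=TJ\}$, the seminorm $\sum_q\mathrm{dist}(Tq,\mathbb Rq)$ depends only on $\mathcal W$. By (3) it vanishes only on $\mathbb RJ$, so it is at least $c\,\mathrm{dist}(T,\mathbb RJ)$. Thus $\widehat G$ is within $C\varepsilon$ of $\pm G$. The sign rule selects $+G$, because $a_q'Gq\ge c$. The last claim follows by inverting a well-conditioned matrix. ∎

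Now fix a wall and drop the index $q$, writing $a^*=a_q$. Let $o$ be the center of the ball in Assumption 3.2(a), let $\rho=1/C_0$, and let $\nu$ be the unit normal with $\tau(x)=\nu'(x-o)$. Since $\|o\|\le C$, we have $a^{*\prime}\tilde x=\kappa\tau(x)$ with $c\le\kappa\le C$.

The next lemma shows that finitely many test cells detect every wrong hyperplane.

**Lemma A.2.** For each $0<s\le\rho/8$ there are $2K-1$ cells $Q$ within distance $3\rho/4$ of $o$, each lying strictly on one side $\varsigma_Q\in\{\pm1\}$ of $H$, with the following properties.

- One cell $Q_0$ does not depend on $s$ and has volume at least $c$.
- The other cells increase with $s$, lie in $\{|\tau|\le s\}$, and have volume at least $cs$.
- For every $a$ with $\|a\|_\infty=1$, some cell satisfies
$$-\varsigma_Q\,a'\tilde x\ge c\|a-a^*\|-Cs\qquad\text{for all }x\in Q. \tag{8}$$

*Proof.* Let $o_1,\dots,o_{K-1}$ be the vertices of a regular simplex in $H$ with center $o$ and circumradius $\rho/2$. The vectors $\tilde o_j$ form a well-conditioned basis of the orthogonal complement of $a^*$. So there is a constant $\eta\le\rho/8$ with $\max_j|v'\tilde o_j|\ge2\eta\|v\|$ for all $v\perp a^*$. Take the thin cells
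$$\{p\pm t\nu:\ p\in H,\ \|p-o_j\|\le\eta,\ 0<t\le s\},$$
one for each $j$ and each sign. Let $Q_0$ be the ball of radius $\rho/4$ about $o+\rho\nu/2$.

Write $a=\mu a^*+v$ with $v\perp a^*$. Then $\big||\mu|-1\big|\le\|v\|$. On one of the discs in $H$, the function $a'\tilde p=v'\tilde p$ has constant sign and magnitude at least $\eta\|v\|$. The cell over that disc with the opposite sign satisfies $-\varsigma_Qa'\tilde x\ge\eta\|v\|-\sqrt Ks$.

This gives (8) if $\mu\ge0$ or if $\|v\|$ exceeds a small constant, since in both cases $\|a-a^*\|\le C\|v\|$. In the remaining case $\mu\le-1/2$, and on $Q_0$ we have $-a'\tilde x\ge\kappa\rho/8-C\|v\|\ge c$. ∎

## Appendix B. Proof of Theorem 3.1

The following lemma is also used in Appendices C and E.

**Lemma B.1.** Suppose that for each wall the pairs $(u_i,y_i)$ are i.i.d. and, for all cells $Q$ and all $s>0$,
$$\mathbb P(u_i\in Q,\ y_i\ne0)\ge c\,\mathrm{vol}(Q),\qquad \mathbb P(|a^{*\prime}\tilde u_i|\le s\|\tilde u_i\|)\le Cs. \tag{9}$$
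Let $\mathcal E$ be an event on which, for all walls and all indices visited,
$$y_ia^{*\prime}\tilde u_i\ge0,\qquad\|\hat z_i-\vartheta_iT\tilde u_i\|\le\delta.$$
Here $\vartheta_i\in[c,C]$ and $\|T\|,\|T^{-1}\|\le C$, and these quantities may be random. Let $a^\circ$ be $(T')^{-1}a^*$ scaled to unit $\ell^\infty$-norm.

Then the following hold on $\mathcal E$, outside an event whose probability is any prescribed fraction of $\alpha$. The margin rule satisfies $\|\hat a-a^\circ\|\le C(\delta+1/N)$. The selective rule, run without a budget, satisfies $\|\hat a-a^\circ\|\le C(\delta+1/M)$ and requests at most $C(1+\log M+M\delta)$ labels.

*Proof.* Let $\xi_j$ be the smallest $s\le\rho/8$ for which every cell contains some $u_i$ with $i\le j$ and $y_i\ne0$. Set $\xi_j=1$ if there is no such $s$. By (9), $\mathbb P(\xi_j>s)\le2Ke^{-cjs}$, so $\mathbb E\xi_j\le C/(j+1)$. Define
$$\mathcal A_j=\{a:\ \|a\|_\infty=1,\ y_ia'\hat z_i\ge-\sqrt K\delta\ \text{ for all }i\le j\}.$$

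On $\mathcal E$ this set contains $a^\circ$. For any $a\in\mathcal A_j$, the vector $\bar a=T'a/\|T'a\|_\infty$ satisfies $y_i\bar a'\tilde u_i\ge-C\delta$ for $i\le j$. A point in $Q$ with $y_i\ne0$ has $y_i=\varsigma_Q$. Hence (8) gives $\|\bar a-a^*\|\le C(\xi_j+\delta)$, and therefore
$$\|a-a^\circ\|\le C(\xi_j+\delta)\qquad\text{for all }a\in\mathcal A_j. \tag{10}$$
The output of the margin rule has a margin at least that of $a^\circ$, so it lies in $\mathcal A_N$. Markov's inequality for $\xi_N$ gives the first claim.

For the selective rule, we show by induction that the set kept after step $i$ is $\mathcal A_i$. This is clear if the label is requested. Suppose $i$ is skipped, say with $a'\hat z_i>\sqrt K\delta$ throughout $\mathcal A_{i-1}$. Taking $a=a^\circ$ shows that $y_i\ne-1$, so the omitted constraint is redundant. The other case is symmetric. The error bound now follows from (10).

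If this wall causes a request at step $i$, then (10) gives $|a^{*\prime}\tilde u_i|\le C(\xi_{i-1}+\delta)\|\tilde u_i\|$. Since $u_i$ is independent of $\xi_{i-1}$, this has probability at most $C(1/i+\delta)$. Sum over $i$ and over the walls, and apply Markov's inequality. ∎

To prove Theorem 3.1, take $u_i=r_i$, $T=I$ and $\vartheta_i=1$. Assumption 3.2(a,b) gives (9). The choice of $M$, with $c$ small, keeps the number of requests below $N$. Lemma A.1 then gives the bound on $\widehat G$ and case (i).

For case (ii), note that $\hat g$ is within $C\varepsilon$ of $B'\mathbf 1/\|B'\mathbf 1\|$. Write $\ell=\lambda B^{-1}\mathbf 1/K+\eta$. Uniformly in $i$ and $\eta$,
$$(\widehat G+\ell\mathbf 1')'\tilde x_i=\frac{\lambda\pi_i}{b'\pi_i}+(\eta'\tilde x_i)\mathbf 1+O(\varepsilon).$$
So $\eta=C\varepsilon e_1$ is feasible. Take any feasible $\eta$ whose objective is no larger, and put $\varepsilon_1=\varepsilon(1+\|\eta\|)$. The bound on the objective gives $\mathbf 1'B\eta\le C\varepsilon_1$.

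Feasibility gives $\pi_i'B\eta\ge-C\varepsilon_1$ for every $\pi_i$ with a zero entry. By convexity this inequality extends to the ball about $\mathbf 1/K$, so
$$\mathbf 1'B\eta/K-\|JB\eta\|/C_0\ge-C\varepsilon_1.$$
Together the two bounds give $\|B\eta\|\le C\varepsilon(1+\|\eta\|)$, and hence $\|\eta\|\le C\varepsilon$. Thus a minimizer exists and $\widehat G+\hat\ell\mathbf 1'=\lambda B^{-1}+O(\varepsilon)$. ∎

## Appendix C. Proof of Theorem 3.2

### C.1 The pilot and the sampling probabilities

Both conditions in (9) hold for $u_i=x_i$. For the first, condition on $\epsilon_i$ and use $\mathbb P(\|\epsilon_i\|\le\rho/4)\ge1/2$. For the second, given $\epsilon_i$, the variable $\tau(x_i)$ has density at most $C_0$ and $\|\tilde x_i\|\le C(1+\|\epsilon_i\|)$.

Put $\varsigma_i=\mathrm{sgn}\,\tau(x_i)$, and say that point $i$ *crosses* if $y_i\varsigma_i=-1$. Crossing implies $|\tau(r_i)|+|\tau(x_i)|\le\|\epsilon_i\|$, so
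$$\mathbb P(i\text{ crosses}\mid\epsilon_i)\le C\|\epsilon_i\|. \tag{11}$$

Since $M\le c_1/\sigma$, with high probability none of the first $M$ points crosses a wall. Apply Lemma B.1 with $\delta=0$. With high probability the first stage uses at most $N/2$ labels and gives $\|\check a_q-a_q\|\le Ch$. We condition on such pilots, which are independent of the points in $I=\{i>n/2\}$.

The pilot bound gives $h+|\tau(x)|\le C\|\tilde x\|(h+|\check a'\tilde x|)$. Conditioning on $\epsilon_i$ and integrating over $\tau(x_i)$, we get $\mathbb E[h/(h+|\check a'\tilde x_i|)^2]\le C$. So the second stage requests at most $Cc_2N$ labels in expectation. For small $c_2$ it stays within budget with high probability, and we may analyze it without the budget.

In the other direction, $|\check a'\tilde x|\le C(|\tau(x)|+h\|\tilde x\|)$. Therefore
$$\frac1{|I|\,p(x)}\le C\min\Big\{\frac1N,\ \frac{\|\tilde x\|^2}{n_e}+\frac{\tau(x)^2}{Nh}\Big\},\qquad\text{where }\ \frac1{n_e}=\frac1n+\frac hN. \tag{12}$$
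The perceptron rule also satisfies (12), with $I=\{1,\dots,N\}$, $p\equiv1$ and $h=1$. In both cases $\sigma+1/n\le Ch$. We now treat the two rules together.

### C.2 Decomposition of the loss

Let $\omega_i=1\{i\text{ is labeled}\}/p(x_i)$. The loss divided by $|I|$ equals $D(a)+\hat\gamma'a$, where
$$D(a)=\frac1{|I|}\sum_{i\in I}\omega_i|y_i|(-\varsigma_ia'\tilde x_i)_+,\qquad \hat\gamma=\frac1{|I|}\sum_{i\in I}\omega_i|y_i|\frac{\varsigma_i-y_i}{2}\,\tilde x_i.$$
Since $D(a^*)=0$, any minimizer $\hat a$ satisfies
$$D(\hat a)\le\|\hat\gamma\|\,\|\hat a-a^*\|. \tag{13}$$

### C.3 The linear term

Condition on $\epsilon_i$ and put $v=\nu'\epsilon_i$. Almost surely on $\{y_i\ne0\}$,
$$(\varsigma_i-y_i)/2=1\{\tau(r_i)>-v\}-1\{\tau(r_i)>0\}.$$
By Assumption 3.2(c) and (11), the conditional mean of the $i$th summand of $\hat\gamma$ is
$$\int_{-v}^0F(t)\,dt+O(\|\epsilon_i\|^2)=vF(0)+O(|v|^{1+\beta}+\|\epsilon_i\|^2).$$
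Because $\mathbb Ev=0$, this gives $\|\mathbb E\hat\gamma\|\le C\sigma^{1+\beta}$.

Only crossing points contribute to $\hat\gamma$. By (11) and (12),
$$\mathbb E\|\hat\gamma-\mathbb E\hat\gamma\|^2\le C\,\mathbb E\Big[\|\epsilon_i\|(1+\|\epsilon_i\|)^2\Big(\frac{(1+\|\epsilon_i\|)^2}{n_e}+\frac{\|\epsilon_i\|^2}{Nh}\Big)\Big]\le\frac{C\sigma}{n_e}.$$
For a large constant $C_1$, set
$$s=C_1\big(\sigma^{1+\beta}+\sqrt{\sigma/n_e}+1/n_e\big),$$
and note that $s\le CC_1h$. With high probability $\|\hat\gamma\|\le Cs/C_1$. Here and in the next step, $c$ and $C$ do not depend on $C_1$.

### C.4 Growth of $D$

For a cell $Q$ at scale $s$, let $W_Q=|I|^{-1}\sum_i\omega_i|y_i|1\{x_i\in Q\}$. By (9), $\mathbb EW_Q\ge cs$ and $\mathbb EW_{Q_0}\ge c$. Moreover
$$\mathrm{Var}(W_Q)\le\mathbb EW_Q\cdot\sup_{x\in Q}\frac{1}{|I|p(x)}.$$
By (12), the ratio $\mathrm{Var}(W_Q)/(\mathbb EW_Q)^2$ is at most $C/N$ for $Q_0$. For a thin cell it is at most
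$$C\Big(\frac1{n_es}+\frac s{Nh}\Big)\le\frac C{C_1}+\frac{CC_1}N.$$

Take $C_1$ large, and then $N$ large. With high probability $W_Q\ge cs$ for every cell. Lemma A.2 now gives
$$D(a)\ge cs\,(\|a-a^*\|-Cs)\qquad\text{whenever }\|a\|_\infty=1.$$
Combining this with (13) and $\|\hat\gamma\|\le Cs/C_1$ yields $\|\hat a-a^*\|\le Cs$.

For random labels, $1/n_e\le2/N$. For chosen labels, $1/n_e\le C(1/n+e^{-c_1N}+\sigma/N)$. Substituting into $s$ and applying Lemma A.1 proves (4) and (5). ∎

## Appendix D. Proof of Theorem 3.3

### D.1 Reduction to one dimension

Fix any nondegenerate $(V_0,b_0)$ and a unit vector $e$ parallel to no $H_q$. For each $q\in\mathcal W$, take a disc $D_q\subset H_q$ of radius $\ell$, centered at a point $o_q$ in the relative interior of the wall. Choose $\ell$ so small that the prisms $D_q+[-2\ell,2\ell]e$ have three properties:

- They are disjoint.
- Each lies in the interior of the union of its two regions.
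- Any other prism that meets one of these two regions stays at a positive distance from $H_q$.

The last property can be arranged because a relative interior point of one facet of a polytope lies on the hyperplane of no other facet.

Let $p_i$ be uniform on the union of the discs. With independent scalar variables $Z_i$ and $E_i$, set
$$V=V_0+\Delta\mathbf 1e',\qquad b=b_0,\qquad r_i=p_i+Z_ie,\qquad\epsilon_i=E_ie,$$
where $0\le\Delta\le\ell/2$. We require that the density $\psi$ of $Z_i$ be bounded, supported in $[\Delta-2\ell,\Delta+2\ell]$, bounded below on $[\Delta-\ell/2,\Delta+\ell/2]$, and satisfy $|\psi(\Delta+t)-\psi(\Delta)|\le C|t|^\beta$.

Assumption 3.2(a,b) then holds for large $C_0$. For small $|t|$ only the prism of $q$ contributes to $F_q(t)$, which is a constant times $\psi(z)(1,(o_q+ze)')'$ at $z=\Delta+t/\nu'e$. So (c) holds as well.

Reveal the $p_i$ to the statistician. What remains is to estimate $\Delta$ from the values $X_i=Z_i+E_i$ and the labels $\mathrm{sgn}(Z_i-\Delta)$. It suffices to obtain each term of the rate separately. The model classes increase with $\sigma$, so we may assume $\sigma\le\ell/4$. Recall that if two models are at total variation distance at most $1/2$, every estimator errs by half their separation with probability at least $1/4$ in one of them.

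### D.2 The term $\sigma^{1+\beta}$

Let $\chi(w)=w(1-4w^2)$ on $[-1/2,1/2]$, so that $\int\chi=0$ and $\int w\chi=1/30$. Put $\Delta_1=\sigma^{1+\beta}/30$. Define three independent variables:

- $Y_0$ is uniform on $[-\sigma/2,\sigma/2]$.
- $Y_1=\Delta_1+\sigma W$, where $W$ has density $1-\sigma^\beta\chi$.
- $L$ is uniform on $\{(j+1/2)\sigma:-k\le j<k\}$, where $k=\lceil\ell/\sigma\rceil$.

Both $Y_0$ and $Y_1$ have mean zero and are bounded by $\sigma$. Compare the two models
$$(Z,E,\Delta)=(L+Y_0,\ Y_1,\ 0)\qquad\text{and}\qquad(Z,E,\Delta)=(L+Y_1,\ Y_0,\ \Delta_1).$$
In the first, $\psi$ is uniform. In the second, since $\chi(\pm1/2)=0$, we have for $|t|<\ell$
$$|\psi(\Delta_1+t)-\psi(\Delta_1)|\le C\sigma^\beta\min(1,|t|/\sigma)\le C|t|^\beta.$$
So both models are admissible. In both, $X=L+Y_0+Y_1$ and the label is $\mathrm{sgn}(L)$. No procedure can distinguish them.

### D.3 The sampling terms

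Let $Z$ be uniform on $[-\ell,\ell]$. Let $E$ have density $\phi(v)=\frac{15}{16\sigma}(1-v^2/\sigma^2)_+^2$, for which $\int((\sqrt\phi)')^2=5/(2\sigma^2)$. Compare the thresholds $0$ and $\Delta$. The law of $X$ is the same under both.

If $X\notin[-\sigma,\Delta+\sigma]$, the label is the same under both thresholds. Otherwise $Z$ has conditional density $\phi(X-\cdot)$. By data processing, the squared Hellinger distance between the two conditional label laws is then at most
$$\int\big(\sqrt{\phi(v)}-\sqrt{\phi(v-\Delta)}\big)^2dv\le\frac{5\Delta^2}{2\sigma^2}.$$

Given all the $X_i$, the labels are independent. By induction over the requests, the two laws of a transcript with $N$ chosen labels have Hellinger affinity at least $(1-5\Delta^2/4\sigma^2)^N$. Taking $\Delta=c\sigma/\sqrt N$ gives the term $\sigma/\sqrt N$.

Averaged over $X$, one labeled point has squared Hellinger distance at most
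$$C(\Delta+\sigma)\min(1,\Delta^2/\sigma^2)\le C\min(\Delta,\Delta^2/\sigma).$$
If the first $j$ points are labeled, we may therefore take $\Delta=c\max(1/j,\sqrt{\sigma/j})$. Use $j=N$ for random labels. For chosen labels, reveal every label and use $j=n$.

### D.4 The term $2^{-N}$

Keep $Z$ uniform and let $E=0$. Take $2^{N+1}$ equally spaced values of $\Delta$ in $[0,\ell/2]$. Given the unlabeled data and its own randomness, a procedure has at most $2^N$ possible outputs. It therefore errs by at least half the spacing for at least half of the values. Averaging over the values completes the proof. ∎

## Appendix E. Proof of Theorem 4.2

### E.1 The embedding

Write $\delta_n=\sqrt{\log n/d}$ and $\vartheta_i=\theta_i\sqrt{n/d}$. By Assumption 3.2(a), $\mathbb E\pi_i\pi_i'\succeq cI$. So $n^{-1}\sum_i\pi_i\pi_i'\succeq cI$ with probability $1-O(1/n)$. Condition on memberships and degrees for which this holds. Then $\Omega=\Xi\Lambda_\Omega\Xi'$ has $K$ nonzero eigenvalues, all of order $d$ in magnitude, and the rows of $\Xi$ have norm at most $C/\sqrt n$.

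We use Theorem 4.2 of Chen, Chi, Fan and Ma (2021), in the following special case.

> Let $\Omega$ be symmetric with bounded rank $K$, bounded condition number, and eigenvector rows of norm $O(n^{-1/2})$. Add a symmetric matrix whose entries on and above the diagonal are independent and centered, have variance at most $v^2$, and are bounded by $O(v\sqrt{n/\log n})$. Suppose $v\sqrt{n\log n}\le c|\lambda_K(\Omega)|$. Then, with probability $1-O(n^{-5})$, the leading eigenvector matrices differ, after an orthogonal alignment, by at most $Cv\sqrt{\log n}/|\lambda_K(\Omega)|$ in every row.

Apply this to $A+\mathrm{diag}(\Omega)$, whose mean is $\Omega$, with $v^2=Cd/n$. The matrix Bernstein inequality gives $\|A-\Omega\|\le Cd\delta_n$ with probability $1-O(1/n)$. By the Davis–Kahan theorem, removing $\mathrm{diag}(\Omega)$ moves the leading eigenspace by only $O(1/n)$.

Hence there is an orthogonal matrix $O$ such that, with $z_i=\sqrt n\,O'\Xi'e_i$ and $\Lambda=O'\Lambda_\Omega O/d$,
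$$\max_i\|\hat z_i-z_i\|\le C\delta_n,\qquad\|\widehat\Lambda/d-\Lambda\|\le C\delta_n.$$
The second bound uses $\widehat\Lambda=\widehat\Xi'A\widehat\Xi$ and $\|\widehat\Xi-\Xi O\|\le C\delta_n$.

We have $z_i=\vartheta_iB'\pi_i$ and $P=B\Lambda B'$ for a matrix $B$. The identity $n^{-1}\sum_iz_iz_i'=I$ shows that $\|B\|,\|B^{-1}\|\le C$. The outputs of Algorithm 2 do not change when $\widehat\Lambda$ is multiplied by a positive number, so we replace it by $\widehat\Lambda/d$.

Apply Lemma B.1 with $u_i=(\pi_i(2),\dots,\pi_i(K))'$ and with $T$ defined by $T\tilde u_i=B'\pi_i$. The target $a^\circ$ is then a positive multiple of $B^{-1}q$. By Lemma A.1, $\|\widehat G-G\|\le C\varepsilon$ with high probability, where $\varepsilon=\delta_n+\varepsilon_N$.

### E.2 The scalar search

The number $\lambda$ and the nonzero singular values of $G$ are of order one. Also $\widehat G\mathbf 1=0$, so $\widehat G$ has rank $K-1$. Since $P\mathbf 1\ge\mathbf 1$, we have $g'\Lambda z_1\ge c$, and (7) gives $m_k(t^*)\ge c$. All operations in (6) are therefore Lipschitz near the truth, and
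$$\|\widehat B(t)-B(t)\|\le C\varepsilon\qquad\text{for }|t-t^*|\le c.$$

Put $\varphi=\lambda(m(t)-m(t^*))/(\mathbf 1'P\mathbf 1)^{1/2}$. Every entry of $\varphi$ has the sign of $t-t^*$ and magnitude of order $|t-t^*|$. Since $B(t)=\sqrt{t^*/t}\,(I+\varphi\mathbf 1')B$, we obtain
$$(\widehat B(t)')^{-1}\hat z_i=\vartheta_i\sqrt{t/t^*}\Big(\pi_i-\frac{\varphi'\pi_i}{1+\varphi'\mathbf 1}\mathbf 1\Big)+O(\varepsilon), \tag{14}$$
uniformly in $i$.

At $t=t^*-C\varepsilon$, all these vectors are nonnegative. At $t=t^*+C(\varepsilon+\zeta)$, the entry at which $\pi_i(k)=\zeta$ is negative.

The proof of Theorem 4.1(b) uses only that $G$ has rank $K-1$, that $G\mathbf 1=0$, and that $G'g=0$ with $g'\Lambda g=1$. It therefore applies to the estimated cones, which are nested too. Consequently $|\hat t-t^*|\le C(\varepsilon+\zeta)$, and so $\|\widehat B(\hat t)-B\|\le C(\varepsilon+\zeta)$. Together with (14), this proves part (a).

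### E.3 The lower bounds

Take $P=I$ and $\bar\theta=\sqrt{d/n}$. Let the $\varpi_i$ be i.i.d. from the equal mixture of two uniform laws: one on a small ball about the center of $\mathbb S$, and one on a small ball within the facet $\{\pi(K)=0\}$ about its center. Then $\varpi_i(1),\varpi_i(2)\ge c$, and Assumption 3.2(a,b) holds. It continues to hold, with uniform constants, under the small perturbations below.

*The label terms.* Let $O_s$ rotate the first two coordinates by an angle $s\in[0,c]$. Define model $s$ by $\theta_i\pi_i=\bar\theta O_s\varpi_i$. Zeros in coordinate $K$ are preserved, and $\Omega_{ij}=\bar\theta^2\varpi_i'\varpi_j$ does not depend on $s$. So all these models can be coupled to have the same $A$. Between models $s$ and $s'$, every $\pi_i$ differs by at least $c|s-s'|$.

A given label differs between models $0$ and $s$ with probability at most $Cs$. For $s=c/N$, the $N$ random labels therefore agree with probability at least $1/2$. On that event any estimator errs by $cs$ in one of the two models, which gives the term $1/N$.

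With chosen labels, a procedure has at most $K^N$ outputs given $A$ and its own randomness. The argument of Appendix D.4, with $2K^N$ values of $s$, gives the term $K^{-N}$.

*The network term.* Let $\theta_i=\bar\theta$ and $\pi_i=\varpi_i+\iota_i\Delta(e_1-e_2)$, where the $\iota_i$ are independent Bernoulli$(1/n)$ variables. Reveal all the $\varpi_i$. With probability at least $1/e$ exactly one node is shifted. Condition on this event, so that the index of that node is uniform.

Its label changes with probability at most $C\Delta$. Up to this error, we may replace all labels by those of the $\varpi_i$, which carry no further information. An estimator with $\max_i\|\hat\pi_i-\pi_i\|_1<\Delta$ identifies the shifted node.

The unshifted edge probabilities lie in $[c\bar\theta^2,1/2]$, and a shift changes $n-1$ of them by at most $\bar\theta^2\Delta$. So each shifted law of $A$ has Kullback–Leibler divergence at most $Cd\Delta^2$ from the unshifted law. By Fano's inequality, the conditional probability of identifying the node is at most
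$$\frac{Cd\Delta^2+\log2}{\log n}+C\Delta.$$
For $\Delta=c\delta_n$ and large $n$, this is below $1/4$. The failure probability is then at least $3/(4e)>1/4$. ∎

## Appendix F. Limitations and Future Extensions

The results treat $K$ as fixed, and the constants in the exponential terms of the upper and lower bounds are not matched. Labels are assumed correct, and the walls in $\mathcal W$ must be populated. The rules for chosen labels need the order of the noise level. Theorem 4.2 assumes comparable degrees, and its lower bound concerns the memberships rather than $P$. Theorem 3.2 suggests that a mixed category would let $P$ be estimated more accurately than individual memberships, but proving this requires handling the dependent noise of spectral embeddings.
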